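# Exact Quantum Emulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal quantum emulator of Marvian and Lloyd applies an unknown unitary to a new state, approximately, by consuming unknown input-output samples. We ask when the error can be exactly zero. The only obstruction is a splitting of the span of the sample inputs into two complementary subspaces, orthogonal or not, that together contain every sample. If there is such a splitting, no number of copies gives any chance of a heralded exact result. Otherwise a single algorithm, given the dimension $d$ of the span, reads unlabeled samples one at a time, halts with probability one, and returns the exact output. Its sample cost is independent of the dimension $D$ of the Hilbert space. For every set of pure samples, we determine the optimal cost of halting with probability $1-\delta$ up to a factor polynomial in $d$. For unlabeled samples from a 2-design we also find the leading constant: as $\delta\to0$ the optimum is asymptotic to $c_d/\delta^2$, with an explicit $c_d\sim 8d^2$.

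## I. INTRODUCTION

A Monte Carlo algorithm runs for a set time and may be slightly wrong. A Las Vegas algorithm runs for a random time and is never wrong. The emulator of Marvian and Lloyd [1] is of the first kind. It receives copies of unknown states $|\phi_k\rangle$ and of their images $U|\phi_k\rangle$, and it turns a new state $|\psi\rangle$ in the span of the $|\phi_k\rangle$ into an approximation of $U|\psi\rangle$.

In this paper we ask whether there is an emulator of the second kind. One might expect not. Finitely many samples never determine $U$, and since $|\psi\rangle$ is given only once, a failed attempt cannot simply be restarted. Nevertheless, such an emulator exists under a condition on the samples that we call *rigidity*, and only under that condition. Rigidity is strictly stronger than the condition for approximate emulation found in [1]. For example, $d$ generic samples in a $d$-dimensional subspace allow arbitrarily accurate emulation but no exact emulation, even with postselection. One more generic sample allows exact emulation with probability one.

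The algorithm of [1] uses a number of copies growing as $1/\epsilon$ to reach error $\epsilon$. Wada et al. [2] reduce this to $\mathrm{polylog}(1/\epsilon)$ per trial by signed classical post-processing, which yields expectation values rather than the state $U|\psi\rangle$. Our algorithm yields the state itself, with $\epsilon=0$. For a fixed source, the probability that it is still running after $n$ samples is of order $n^{-1/2}$, and we show that this order is optimal.

Exact retrieval of a unitary has been studied for programmable processors, where a fixed finite program cannot succeed with certainty [3]. Port-based teleportation [4–6] and optimal probabilistic retrieval [7] are exact when they succeed, but their programs are made by applying $U$ to chosen entangled states. Protocols that continue until they succeed are known for qubit phase gates with a stream of programs [8], and for settings where $U$ can be called [9]. Here $U$ cannot be called, and the samples are unknown product states in an unknown subspace. To our knowledge, no exact protocol was known in this setting.

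The working principle is that each sample is a *linear* constraint on $U$: the vector $U|\phi_k\rangle$ has no component orthogonal to the given output. A fixed channel converts a random sample into a mixed state whose support is spanned by these constraints. For rigid samples the support misses exactly one direction, which encodes $U$. Antisymmetrizing many copies extracts that direction without error.

## II. PRELIMINARIES

A *source* is a set of unit vectors $|\phi_1\rangle,\dots,|\phi_K\rangle\in\mathbb C^D$ with probabilities $p_k>0$. The vectors span a subspace $\mathcal H_{\rm in}$ of dimension $d\ge2$, and we write $P_k=|\phi_k\rangle\langle\phi_k|$. An *example* is one copy of $|\phi_k\rangle\otimes U|\phi_k\rangle$, with the label $k$ drawn independently from $p$.

An *exact emulator* receives one copy of $|\psi\rangle\in\mathcal H_{\rm in}$ and reads examples one at a time. Whenever it halts, its output must be $U|\psi\rangle$, for every $U$ and $|\psi\rangle$. Let $N\le\infty$ be the number of examples it reads. A heralded protocol that declares failure counts as never halting.

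Our algorithms are *blind*: they depend only on $d$ and $D$, never see the labels, and are exact for every source of dimension $d$. Except in Theorem 8, our lower bounds hold even for *informed* emulators, which are designed for one source, have $D=d$, and are told the labels.

### A. The necessary and sufficient condition for exact emulation

For an operator $X$ on $\mathcal H_{\rm in}$, let

$$\mathcal E(X)=\sum_k p_k\,\big\|(I-P_k)X|\phi_k\rangle\big\|^2 .$$

Let $\gamma_{\mathbb C}$ be the minimum of $\mathcal E(X)$ over traceless $X$ with $\mathrm{Tr}\,X^\dagger X=1$. Let $\gamma_{\mathbb R}\ge\gamma_{\mathbb C}$ be the same minimum over Hermitian $X$. We call the source **rigid** if $\gamma_{\mathbb C}>0$.

We have $\mathcal E(X)=0$ exactly when every sample is an eigenvector of $X$. Such an $X$ is diagonalizable, because the samples span $\mathcal H_{\rm in}$. So rigidity fails exactly when $\mathcal H_{\rm in}$ is a direct sum of two nonzero subspaces with each sample in one of them. Likewise, $\gamma_{\mathbb R}=0$ exactly when there is an orthogonal splitting of this kind. Thus $\gamma_{\mathbb R}>0$ is the condition of Proposition 1 in [1].

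A linearly independent set is never rigid. A set of $d+1$ samples, any $d$ of which are independent, always is.

Non-orthogonal splittings matter because an emulator that is exact for unitaries is forced to be exact for all matrices.

**Lemma 1.** *Let $R(A):\mathbb C^d\to\mathbb C^d\otimes\mathcal K$ be polynomial in the entries of a $d\times d$ matrix $A$. Suppose that $R(U)\psi\in U\psi\otimes\mathcal K$ for all unitary $U$ and all $\psi$. Then $R(A)\psi=A\psi\otimes\zeta(A)$ for all $A$, with $\zeta$ polynomial. The same holds when $R$ also depends polynomially on a second matrix and the hypothesis is given at its unitary values.*

**Proof.** Each $\mathcal K$-component of $U^\dagger R(U)$ has every vector as an eigenvector, so it is a scalar. Hence $R_{ij}(A)A_{11}=R_{11}(A)A_{ij}$ for unitary arguments. A polynomial that vanishes on the unitary group vanishes identically, so this holds for all arguments. The case $i=j=2$ shows that $A_{11}$ divides $R_{11}$. Take $\zeta=R_{11}/A_{11}$. ∎

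Consider an informed emulator, fix the first $n$ labels, and put $\Phi=\phi_{k_1}\otimes\cdots\otimes\phi_{k_n}$. The input halves of the examples are known states, so we absorb them into the emulator. The event $N\le n$ is then a quantum operation with a Stinespring contraction $M$, and Lemma 1 gives

$$M\big(\psi\otimes A^{\otimes n}\Phi\big)=A\psi\otimes\zeta(A). \tag{1}$$

The probability of this event is $\|\zeta(U)\|^2$.

**Proposition 2.** *If the source is not rigid, no exact emulator halts with positive probability, for any $U$ and any sequence of labels.*

**Proof.** Choose an invertible non-scalar $A$ with every sample as an eigenvector. Then $(UA)^{\otimes n}\Phi=c\,U^{\otimes n}\Phi$ with $c\ne0$. By Eq. (1),

$$UA\psi\otimes\zeta(UA)=c\,U\psi\otimes\zeta(U).$$

Taking $\psi$ that is not an eigenvector of $A$ gives $\zeta(U)=0$. ∎

### B. Slater states

The *Slater state* of an $r$-dimensional subspace $S\subset\mathbb C^q$ is the unit vector spanning $\wedge^rS$. The Hodge map $\wedge^r\mathbb C^q\to\wedge^{q-r}\mathbb C^q$ sends each basis wedge to the signed complementary wedge. It is unitary, and it takes the Slater state of $S$ to that of the complex conjugate of $S^\perp$.

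Bene Watts et al. [10] prepare one Slater state of the support of a mixed state from copies of that state. We need a stream of them.

**Lemma 3.** *Given $r$, there is a procedure that reads copies of a state $\rho$ of rank at most $r$ and emits exact Slater states of its support. It emits nothing if the rank is less than $r$. If the rank is $r$ and the least nonzero eigenvalue is $\alpha$, then*

$$\Pr(\text{fewer than }m\text{ states are emitted from }n\text{ copies})\le 4^{m+r}e^{-\alpha n/2}. \tag{2}$$

The proof is in Appendix A.

**Notation.** We write $|X\rangle=d^{-1/2}\sum_i|i\rangle\otimes X|i\rangle$, so that $|U\rangle$ is the Choi state of $U$. The irreducible representation of highest weight $\lambda$ is $q_\lambda$, acting on $Q_\lambda$, with character $s_\lambda$. For $U(d)$ its dimension is $d_\lambda$. The number of standard tableaux of shape $\lambda$ is $f_\lambda$. The *Schur–Weyl law* of $\rho^{\otimes n}$ gives $\lambda$ the probability $f_\lambda s_\lambda(\rho)$. We write $\lambda=\mu+\square$ when the highest weight $\lambda$ is obtained by adding 1 to an entry of the highest weight $\mu$.

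## III. THE ALGORITHM (PURE SAMPLES)

The algorithm has four steps, which run as the examples arrive.

1. Move $|\psi\rangle$ and both halves of each example into $d$-level registers, using the isometry of Appendix C.
2. Apply the Werner–Holevo channel [11], $\rho\mapsto(I\,\mathrm{Tr}\rho-\rho^{T})/(d-1)$, to the output half of each example.
3. Feed the resulting pairs to the procedure of Lemma 3 with $r=d^2-1$. Apply the Hodge map to each emitted state, obtaining a vector in $\mathbb C^d\otimes\mathbb C^d$.
4. Feed these vectors to the processor of Lemma 5, which holds $|\psi\rangle$. When it halts, move its output back to $\mathbb C^D$.

**Theorem 4.** *This algorithm is a blind exact emulator. For every rigid source, every $U$ and every $D$, it halts with probability one, and*

$$\Pr(N>n)\le 6\sqrt{\frac{d^3}{\gamma_{\mathbb C}\,n}} .$$

With Proposition 2, this shows that rigidity is necessary and sufficient. Three features of the algorithm are worth noting.

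- It needs neither the gaps nor a promise of rigidity. On a non-rigid source it runs forever.
- It never needs two copies of the same sample. It sees only the averaged state of an example, so it also works for continuous sources.
- It remains exact when the input is entangled with another system, and $N$ does not depend on the input.

### A. How it works: The missing vector

Suppose first that $D=d$, so that step 1 can be omitted. Step 2 produces independent copies of

$$\omega=\frac1{d-1}\sum_kp_k\,P_k\otimes\big(I-UP_kU^\dagger\big)^T .$$

Since $(\langle\bar\phi|\otimes I)|X\rangle=d^{-1/2}X|\phi\rangle$, the complex conjugate of $\omega$ satisfies

$$\langle X|\bar\omega|X\rangle=\frac{\mathcal E(U^\dagger X)}{d(d-1)} . \tag{3}$$

Thus $|U\rangle$ always lies in the kernel of $\bar\omega$. For a non-rigid source the kernel is larger, and step 3 emits nothing. For a rigid source, $\omega$ has rank $d^2-1$ and least nonzero eigenvalue

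$$\alpha=\gamma_{\mathbb C}/(d-1). \tag{4}$$

The Hodge map then turns the Slater state of its support into the vector spanning $\ker\bar\omega$. So step 3 emits exact copies of $|U\rangle$.

It remains to use these copies without ever losing $|\psi\rangle$. We do this for a more general class of programs, which is needed again in Sec. IV.

**Lemma 5.** *Let the unit vectors $\eta_U$ be polynomial in $U\in U(d)$, with $\langle\eta_U|\eta_{U'}\rangle=\chi(U^\dagger U')$ for a class function $\chi$. Write $\chi^m=\sum_\lambda a_m(\lambda)s_\lambda$. There is a processor that reads copies of $\eta_U$ and outputs exactly $U|\psi\rangle$ when it halts. It is still running after $m$ copies with probability*

$$\delta_m=1-\sum_\mu d_\mu^2\min_{\lambda=\mu+\square}\frac{a_m(\lambda)}{d_\lambda}. \tag{5}$$

*For every $m$, no exact protocol using $m$ copies has a smaller Haar-averaged failure probability.*

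Formulas of this type for a fixed $m$ occur in [5,7]. What we need is that one processor attains the optimum at all deadlines simultaneously. Appendix B proves this with positive definite functions, as used for asymmetry in [12]. The nesting of the optimal solutions resembles the monotone approximations behind Bernoulli factories [13].

For Choi states, $\chi(g)=\mathrm{Tr}\,g/d$ and $a_m(\lambda)=f_\lambda/d^m$. The hook-content formula gives

$$\frac{f_\lambda d_\mu}{d_\lambda}=\frac{mf_\mu}{d+c},$$

where $c$ is the content of the added box. The largest possible content is $\mu_1$. Hence

$$1-\delta_m=\mathbb E\,\frac{m}{d(d+\mu_1)}, \tag{6}$$

where $\mu$ has the Schur–Weyl law of $(I/d)^{\otimes(m-1)}$. This is also the success probability of port-based teleportation with $m$ maximally entangled pairs [5]. O'Donnell and Wright [14] proved that $\mathbb E\mu_1\le m/d+2\sqrt m$. Jensen's inequality then gives

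$$\delta_m\le1-\big(1+d/\sqrt m\big)^{-2}\le 2d/\sqrt m. \tag{7}$$

Finally, not knowing the subspaces costs no examples.

**Lemma 6.** *Every blind exact emulator for $D=d$ yields one for every $D\ge d$. The law of $N$ is that of the original emulator, averaged over independent Haar-random choices of orthonormal bases of $\mathcal H_{\rm in}$ and $U\mathcal H_{\rm in}$.*

Appendix C proves this with a reversible form of random dimension reduction [15,16]. The construction is close to the simulation of random unitaries in [17].

### B. Runtime and optimality

**Proof of Theorem 4.** Exactness was shown above. The gaps do not depend on the bases, so by Lemma 6 we may take $D=d$. Equations (2) and (7) give, for every $m$,

$$\Pr(N>n)\le 2d/\sqrt m+4^{m+d^2-1}e^{-\alpha n/2}.$$

Put $x=\alpha n$. By Eq. (4), it suffices to bound $\Pr(N>n)$ by $6d/\sqrt x$, and we may assume $x\ge36d^2$. Take $m=\lceil x/8\rceil$. The first term is at most $5.66\,d/\sqrt x$. Since $m+d^2-1\le 11x/72$, the second is at most $e^{-x/4}\le0.3\,d/\sqrt x$. ∎

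If a deadline $n$ is fixed in advance, step 4 can be replaced by port-based teleportation, with the same bound. Each step is then polynomial in size:

- Step 1 consists of Clebsch–Gordan and dual Clebsch–Gordan transforms, with circuits polynomial in $n$ and $\log D$ [17].
- Step 2 acts in dimension $d$.
- Step 3 uses Schur transforms of at most $n$ registers of dimension $d^2$ [18], followed by operations in dimension $d^2$.
- The teleportation measurement has circuits polynomial in $n$ and $d$ [19].

So the deadline version can be compiled to accuracy $\epsilon$ with $\mathrm{poly}(n,d,\log D,\log(1/\epsilon))$ gates. Higher accuracy costs gates but no further examples.

We now turn to the best possible sample cost. For a given source, let $N^*(\delta)$ be the least $n$ for which some exact emulator has $\Pr(N>n)\le\delta$ for all $U$.

**Theorem 7.** *There is an absolute constant $C$ such that, for every rigid source and $0<\delta\le1/2$, in both the blind and the informed model,*

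$$\frac1{8d}\left(\frac1{\gamma_{\mathbb R}\delta^2}+\frac1{\gamma_{\mathbb C}\delta}\right)\le N^*(\delta)\le C\left(\frac{d^7}{\gamma_{\mathbb R}\delta^2}+\frac{d^3}{\gamma_{\mathbb C}\delta}\right).$$

*Moreover, for $U$ Haar-random on $\mathcal H_{\rm in}$, every exact emulator satisfies*

$$\Pr(N>n)\ge(1+3d\gamma_{\mathbb R}n)^{-1/2}. \tag{8}$$

The proof is in Appendix D. The upper bound uses a second, heralded algorithm. Equation (8) shows that the exponent $1/2$ in Theorem 4 is optimal. It also shows that, although $N$ can be finite almost surely, its mean over a random $U$ is always infinite.

### C. Example: Two or three samples with $d=2$

For two distinct non-orthogonal samples, the algorithm of [1] converges. If they are $|0\rangle$ and $|+\rangle$, it is even perfect after one round, given ideal reflections about them. Proposition 2 shows that this perfection cannot be obtained from copies of the samples with any positive probability.

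Now add $|1\rangle$ with probability $q\le1/3$, and give the other two samples equal weights. Then $\gamma_{\mathbb R}=\Theta(1)$ and $\gamma_{\mathbb C}=\Theta(q)$, so

$$N^*(\delta)=\Theta\!\left(\frac1{\delta^2}+\frac1{q\delta}\right).$$

The role of the third sample is easy to see. For $d=2$, step 2 is just the Pauli gate $\sigma_y$. The three vectors $|\phi_k\rangle\otimes U|\phi_k\rangle$ span the image of the triplet space under $I\otimes U$. The one vector they miss is the image of the singlet, which is maximally entangled.

## IV. OTHER VARIATIONS OF THE ALGORITHM

**Samples from a 2-design.** Suppose that $\sum_kp_kP_k\otimes P_k$ is maximally mixed on the symmetric subspace of $\mathcal H_{\rm in}^{\otimes2}$, as it is for Haar-random samples. Omit step 2 and the Hodge map. Apply Lemma 3 to the examples themselves, with $r=d(d+1)/2$, and use the emitted Slater states as the programs in Lemma 5.

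Let $\Lambda_d$ be the mean largest eigenvalue of a traceless Hermitian $d\times d$ matrix $G$ with density proportional to $e^{-\mathrm{Tr}\,G^2/2}$. One has $\Lambda_2=2/\sqrt\pi$, and $\Lambda_d\sim2\sqrt d$ as $d\to\infty$.

**Theorem 8.** *This variant is a blind exact emulator. On a 2-design, for fixed $d$ and $n\to\infty$,*

$$\Pr(N>n)=\big(\Lambda_d+o(1)\big)\sqrt{\frac{2(d+1)}{n}} .$$

*No exact emulator that reads unlabeled examples has a smaller leading constant, even on average over $U$ and even if it knows the source.*

In the blind model, therefore, $N^*(\delta)\sim2(d+1)\Lambda_d^2/\delta^2$ as $\delta\to0$. The proof is in Appendix E. The constant $\Lambda_d$ also governs port-based teleportation with maximally entangled pairs [6].

**Mixed sample states.** The mixed-state algorithm of [1] needs one nearly pure sample. For exact emulation only the supports matter.

**Proposition 9.** *Suppose the examples are $\rho_k\otimes U\rho_kU^\dagger$, with labels and ranks $r_k$ given, and let $\mathcal H_{\rm in}$ be the span of the supports. If only scalar operators on $\mathcal H_{\rm in}$ preserve every $\mathrm{supp}\,\rho_k$, then an exact emulator needing no other knowledge of the $\rho_k$ beyond $d$ halts with probability one. Otherwise no exact emulator halts with positive probability.*

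**Proof.** The proof of Lemma 6 applies unchanged, so take $D=d$.

For sufficiency, choose $k$ uniformly among the labels with $r_k<d$. Use Lemma 3 to obtain the Slater state of the support of $U\rho_kU^\dagger$, and let $\Pi_k$ project onto that support. Applying the Hodge map and keeping one register gives $(I-\Pi_k)^T/(d-r_k)$. Pair this with a fresh $\rho_k$ and forget $k$.

The resulting state $\omega$ has $|X\rangle\in\ker\bar\omega$ exactly when $(I-\Pi_k)X\rho_k=0$ for all $k$. This says that $U^\dagger X$ preserves every support, so $X\propto U$. Steps 3 and 4 now apply.

For necessity, absorb $U$ into the emulator. Equation (1) holds for every $\Phi$ in the tensor product $S$ of the supports, with some vector $\zeta(A,\Phi)$. If a non-scalar operator preserves all supports, then so does an invertible non-scalar $A$, and

$$\psi\otimes\zeta(I,A^{\otimes n}\Phi)=A\psi\otimes\zeta(A,\Phi)\qquad\text{for all }\psi .$$

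Both sides must vanish. Since $A^{\otimes n}S=S$, we get $\zeta(I,\cdot)=0$. ∎

**Non-unitary transformations.** The algorithm of Sec. III needs no change if the unknown map is not unitary.

**Proposition 10.** *Let the source be rigid, with outputs $A|\phi_k\rangle/\|A\phi_k\|$ for an unknown injective linear map $A$ on $\mathcal H_{\rm in}$. The algorithm halts with probability $\|A\psi\|^2/\|A\|^2$, and it then outputs exactly $A|\psi\rangle/\|A\psi\|$.*

This probability is the largest that any operation with Kraus operators proportional to $A$ can have, even when $A$ is known.

**Proof.** As before, take $D=d$, and normalize $\mathrm{Tr}A^\dagger A=d$. The kernel of $\bar\omega$ consists of the $|X\rangle$ for which every sample is an eigenvector of $A^{-1}X$. So step 3 emits $|A\rangle$.

We use the notation of Appendix B. By Lemma 1, the processor's halting branch at copy $j$ is $A\psi\otimes\zeta_j(A)$. The polynomial identity for the Gram matrix of $\zeta_j$ extends from unitaries to give $\|\zeta_j(A)\|^2=k_j(A^\dagger A)$. Since $\chi(A^\dagger A)=1$, the sum over $j\le m$ telescopes to $h_m(A^\dagger A)$.

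This equals the right side of Eq. (6), with $\mu$ drawn from the Schur–Weyl law of $(A^\dagger A/d)^{\otimes(m-1)}$. The quantity inside the expectation is at most 1, and $\mu_1/m\to\|A\|^2/d$ in probability [20]. Hence $h_m(A^\dagger A)\to\|A\|^{-2}$. ∎

## V. FUTURE DIRECTIONS

The powers of $d$ in Theorem 7 do not match, and Theorem 8 is asymptotic at fixed $d$. It would be interesting to find the leading constant for a general source, and to learn how much the labels help. We have also bounded the gate count only for the deadline version of the algorithm, and not for the open-ended processor.

Exactness assumes noiseless samples and ideal operations. By Proposition 9, any noise that makes the samples full rank rules it out. The best conditional error at a given noise level and success probability remains to be found.

### Conclusion

Samples determine a unitary when they admit no orthogonal splitting. They allow it to be applied exactly when they admit no splitting at all. In that case one blind algorithm succeeds with probability one, and its stopping time has the optimal tail exponent.

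# Supplementary Material

## Appendix A: A stream of Slater states (Proof of Lemma 3)

### 1. The procedure

Keep a store of registers, initially empty. When a copy arrives, add it to the store and measure the store's Young diagram $\lambda$. If $\lambda$ has $r$ rows, reset the symmetric-group factor to a Young–Yamanouchi basis vector whose first column is $1,\dots,r$. Then emit the first $r$ registers.

These operations keep every register inside $S=\mathrm{supp}\,\rho$, and the emitted registers are antisymmetric. So nothing is emitted if $\dim S<r$. If $\dim S=r$, each emitted state lies in the one-dimensional space $\wedge^rS$.

Given the outcomes so far, the store is in a state of the form $q_\lambda(\rho)/s_\lambda(\rho)\otimes\tau$. By Pieri's rule, a new copy preserves this form and leads to $\lambda'=\lambda+\square$ with probability $s_{\lambda'}(\rho)/s_\lambda(\rho)$. An emission splits off the determinant representation of $GL(S)$. It therefore deletes the first column and also preserves the form.

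Deleting a full column divides $s_\lambda(\rho)$ by $\det(\rho|_S)$, which leaves the transition probabilities unchanged. With the deleted columns restored, the diagram after $n$ copies thus has the Schur–Weyl law of $\rho^{\otimes n}$. The number of emitted states is its row length $\lambda_r$.

### 2. The tail bound

The Schur–Weyl law is the law of the RSK shape of a word of $n$ independent letters from $\{1,\dots,r\}$, drawn according to the eigenvalues of $\rho$. By Greene's theorem [21], $\lambda_r\ge m$ if the word contains $m$ disjoint subsequences equal to $r,r-1,\dots,1$.

We find these greedily in an infinite word. Let $t(j,i)$ be the first position after $\max\{t(j-1,i),t(j,i-1)\}$ that holds the letter $r+1-i$, with $t(0,i)=t(j,0)=0$. Then $t(m,r)\le n$ implies $\lambda_r\ge m$.

Tracing the maxima backwards writes $t(m,r)$ as a sum of waiting times along one of at most $2^{m+r}$ monotone paths from $(1,1)$ to $(m,r)$. Along a fixed path, each wait starts at a stopping time no earlier than the end of the previous one. So, given the earlier waits, it is geometric with some parameter $p\ge\alpha$.

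With $z=(1-\alpha/2)^{-1}$, such a wait $w$ satisfies

$$\mathbb E z^w=\frac{p}{p-\alpha/2}\le2 .$$

Summing over paths gives $\mathbb Ez^{t(m,r)}\le4^{m+r}$. Markov's inequality now gives Eq. (2). ∎

## Appendix B: The sequential processor (Proof of Lemma 5)

### 1. Preliminaries

Call a continuous matrix function $F$ on $U(d)$ *positive definite* if the block kernel $F(U^\dagger U')$ is positive semidefinite. Expand

$$F_{ij}(g)=\sum_\lambda\mathrm{Tr}\big[q_\lambda(g)\hat F(\lambda)_{ji}\big].$$

By Bochner's theorem for compact groups, $F$ is positive definite exactly when every block matrix $\hat F(\lambda)$ is positive semidefinite.

For $\lambda=\mu+\square$, let $C:Q_\mu\otimes\mathbb C^d\to Q_\lambda$ be the Clebsch–Gordan coisometry, and put $C_j=C(\,\cdot\otimes|j\rangle)$. From $q_\mu(g)\otimes g=\sum_\lambda C^\dagger q_\lambda(g)C$ we get

$$s_\mu(g)\,g_{ij}=\sum_{\lambda=\mu+\square}\mathrm{Tr}\big[q_\lambda(g)C_jC_i^\dagger\big].$$

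So the coefficient of $s_\mu(g)g$ at $\lambda$ is $JJ^\dagger$, where

$$J=\sum_jC_j\otimes|j\rangle:\;Q_\mu\to Q_\lambda\otimes\overline{\mathbb C^d}.$$

The map $J$ is an intertwiner, and $\mathrm{Tr}JJ^\dagger=d_\lambda$. By Schur's lemma, $JJ^\dagger=(d_\lambda/d_\mu)\Pi^\lambda_\mu$, where $\Pi^\lambda_\mu$ projects onto the copy of $Q_\mu$. For fixed $\lambda$ these projectors are mutually orthogonal.

Call $h=\sum_\mu b(\mu)s_\mu$, with $b\ge0$, *feasible at time $m$* if $\chi(g)^mI-h(g)g$ is positive definite. The coefficient of this function at $\lambda$ is

$$a_m(\lambda)I-\sum_\mu b(\mu)\frac{d_\lambda}{d_\mu}\Pi^\lambda_\mu .$$

Hence $h$ is feasible exactly when, for all $\mu$,

$$b(\mu)\le b_m(\mu):=d_\mu\min_{\lambda=\mu+\square}\frac{a_m(\lambda)}{d_\lambda}. \tag{9}$$

So there is a greatest feasible function, $h_m=\sum_\mu b_m(\mu)s_\mu$. It satisfies $h_0=0$ and $h_m(I)=1-\delta_m$.

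### 2. Construction

Put $F_m(g)=\chi(g)^mI-h_m(g)g$. The product $\chi F_{m-1}$ is positive definite, and $\chi h_{m-1}$ is a nonnegative combination of characters. So $\chi h_{m-1}$ is feasible at time $m$.

By Eq. (9), the function $k_m=h_m-\chi h_{m-1}$ has nonnegative character coefficients, and is therefore positive definite. Moreover,

$$\chi(g)F_{m-1}(g)=F_m(g)+k_m(g)\,g. \tag{10}$$

Choose finite-dimensional Gram factorizations

$$F_m(U^\dagger U')=R_m(U)^\dagger R_m(U'),\qquad k_m(U^\dagger U')=\langle\zeta_m(U)|\zeta_m(U')\rangle,$$

with $R_0=I$. Equation (10) says that the assignment

$$R_{m-1}(U)\psi\otimes\eta_U\;\longmapsto\;R_m(U)\psi\;\oplus\;\big(U\psi\otimes\zeta_m(U)\big)$$

preserves all inner products as $U$ and $\psi$ vary. It therefore extends to an isometry that does not depend on $U$ or $\psi$.

On reading copy $m$, the processor applies this isometry and measures which summand the state is in. It halts on the second summand. It is still running with probability $\|R_m(U)\psi\|^2=\delta_m$.

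### 3. Optimality

An exact protocol using $m$ copies has a contraction $M$ with $M(\psi\otimes\eta_U^{\otimes m})=U\psi\otimes\zeta(U)$. Since $M^\dagger M\le I$, the kernel

$$\chi(U^\dagger U')^mI-\langle\zeta(U)|\zeta(U')\rangle\,U^\dagger U'$$

is positive semidefinite. Replace $(U,U')$ by $(WUW',WU'W')$, conjugate the kernel by $W'$, and average over Haar-random $W$ and $W'$.

This replaces $\langle\zeta(U)|\zeta(U')\rangle$ by $h(U^\dagger U')$ for a continuous positive definite class function $h$, and it changes nothing else. So $h$ is feasible. The average success probability is $h(I)$, which is at most $h_m(I)$ by Eq. (9). ∎

## Appendix C: Unknown subspaces (Proof of Lemma 6)

### 1. Frame registers

Let $\mathcal F$ be the space of polynomials in the entries of a $d\times D$ matrix $Y$. By the Cauchy decomposition, each $u\in\mathcal F$ has a unique expansion

$$u(Y)=\sum_\lambda\sqrt{d_\lambda}\,\mathrm{Tr}\big[q_\lambda(Y)Z_\lambda\big],\qquad Z_\lambda:Q_\lambda(\mathbb C^d)\to Q_\lambda(\mathbb C^D),$$

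over partitions with at most $d$ rows. Give $\mathcal F$ the inner product $\sum_\lambda\mathrm{Tr}Z_\lambda^\dagger Z'_\lambda$. For $D=d$ this is the Haar inner product, by Schur orthogonality.

For a polynomial $u$ on $d\times d$ matrices and an isometry $V:\mathbb C^d\to\mathbb C^D$, put $u_V(Y)=u(YV)$. Its coefficients are $q_\lambda(V)Z_\lambda$, and so

$$\langle u_V|u'_{V'}\rangle=\int_{U(d)}\overline{u(W)}\;u'(WV^\dagger V')\,dW. \tag{11}$$

Define $T:\mathbb C^D\otimes\mathcal F\to\mathbb C^d\otimes\mathcal F$ by

$$[T(y\otimes u)](Y)=u(Y)\,Yy .$$

By Eq. (11), the inner product of $T(Vx\otimes u_V)$ and $T(V'x'\otimes u'_{V'})$ is

$$\int\overline{u(W)}\,u'(WV^\dagger V')\,\langle Wx|WV^\dagger V'x'\rangle\,dW=\langle Vx|V'x'\rangle\,\langle u_V|u'_{V'}\rangle .$$

So $T$ is an isometry on the span of all vectors $Vx\otimes u_V$. It can be applied on that span, and inverted on its image, without knowing $V$.

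In terms of the coefficients $Z_\mu\in Q_\mu(\mathbb C^D)\otimes\overline{Q_\mu(\mathbb C^d)}$, the map $T$ first couples $y$ to the first factor by a Clebsch–Gordan transform. It then applies the complex conjugate of the isometry $\sqrt{d_\mu/d_\lambda}\,J$ of Appendix B to the second factor. This is the description used for the gate count in Sec. III B.

### 2. The lifted emulator

Keep two registers $\mathcal F$, each starting at the constant polynomial 1. Apply $T$ with the first register to $|\psi\rangle$ and to every input half. Apply it with the second register to every output half. Run the given emulator on the resulting $d$-level registers.

Let $V_1$ be an isometry onto $\mathcal H_{\rm in}$, and put $V_2=UV_1$. Write $\psi=V_1x$ and $\phi_k=V_1x_k$, and fix the labels.

At every stage, the purified state is a vector-valued polynomial in $W_1=Y_1V_1$ and $W_2=Y_2V_2$. Hence $T$ is only applied where it is isometric. At unitary $W_1,W_2$, the value of this polynomial is the state of the given emulator run on the input $W_1x$ with examples $W_1x_k\otimes W_2x_k$.

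By exactness and Lemma 1, the branch that halts at a given step equals $W_2x\otimes\zeta(W_1,W_2)$, with $\zeta$ polynomial. This is the image under $T$, acting with the second register, of

$$V_2x\otimes\zeta(Y_1V_1,Y_2V_2).$$

Inverting $T$ therefore outputs $V_2x=U\psi$. By Eq. (11), the probability of the branch is the Haar average of $\|\zeta(W_1,W_2)\|^2$. ∎

## Appendix D: Optimal sample cost (Proof of Theorem 7)

For the lower bounds we fix the labels and use Eq. (1). Replacing $M$ by $(U^\dagger\otimes I)M(I\otimes U^{\otimes n})$ moves any chosen $U$ to the identity.

### 1. The bound in terms of $\gamma_{\mathbb C}$

Let $X$ attain $\gamma_{\mathbb C}$, and let $X_j$ denote its action on the $j$th factor. Let $\Phi_X$ be the component of $\sum_jX_j\Phi$ orthogonal to $\Phi$. Then

$$\|\Phi_X\|^2=\sum_j\|(I-P_{k_j})X\phi_{k_j}\|^2,$$

whose mean over the labels is $n\gamma_{\mathbb C}$. Differentiating Eq. (1) at $I$ in the direction $X$ gives

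$$M(\psi\otimes\Phi_X)=X\psi\otimes\zeta(I)+\psi\otimes\zeta'$$

for some vector $\zeta'$. Put $s=\|\zeta(I)\|^2$ and $c=\langle\zeta(I)|\zeta'\rangle$. For unit vectors $\psi,\psi'$,

$$\langle\psi'\otimes\Phi|\,(I-M^\dagger M)\,|\psi\otimes\Phi_X\rangle=-\langle\psi'|(sX+cI)|\psi\rangle .$$

Since $0\le I-M^\dagger M\le I$, the Cauchy–Schwarz inequality bounds the modulus of the left side by $\sqrt{1-s}\,\|\Phi_X\|$. Since $X$ is traceless and normalized, $\|sX+cI\|\ge s/\sqrt d$. Hence

$$s\le\sqrt{d(1-s)}\;\|\Phi_X\| .$$

Average over the labels and apply Cauchy–Schwarz again. A failure probability of at most $\delta$ then forces

$$(1-\delta)^2\le d\,\gamma_{\mathbb C}\,n\,\delta. \tag{12}$$

### 2. The bound in terms of $\gamma_{\mathbb R}$

Let $H$ attain $\gamma_{\mathbb R}$. Let $h_\pm$ be its extreme eigenvalues, with unit eigenvectors $\psi_\pm$, and put $L=h_+-h_-$. The eigenvalues have mean 0 and variance $1/d$, so $L^2\ge4/d$.

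Decompose $\Phi=\sum_E\Phi_E$ into eigenvectors of $\sum_jH_j$, and put $\nu(E)=\|\Phi_E\|^2$. The variance $\sigma^2$ of $\nu$ has mean $n\gamma_{\mathbb R}$ over the labels.

Since $\zeta$ is polynomial, $\zeta(e^{i\theta H})=\sum_Ee^{i\theta E}\zeta_E$ is a finite sum. Comparing frequencies in Eq. (1) gives

$$M(\psi_\pm\otimes\Phi_{E+h_\pm})=\psi_\pm\otimes\zeta_E .$$

The long-run mean over $\theta$ of the success probability is therefore

$$\sum_E\|\zeta_E\|^2\le\sum_E\min\{\nu(E+h_+),\nu(E+h_-)\}=1-t,$$

where $t$ is the total variation distance between $\nu$ and its shift by $L$.

Comparing the two distribution functions shows that $\nu((y-L,y])\le t$ for every $y$. So the convolution of $\nu$ with the uniform law on $[0,L)$ has density at most $t/L$. Among densities with this bound, the uniform one has the least variance. This gives $\sigma^2+L^2/12\ge L^2/(12t^2)$, and hence

$$t\ge(1+3d\sigma^2)^{-1/2}.$$

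The bound holds along each curve $Ue^{i\theta H}$. Averaging over $U$, and using convexity to average over the labels, gives Eq. (8).

For $\delta\le1/2$, Eqs. (8) and (12) give $n\ge1/(4d\gamma_{\mathbb R}\delta^2)$ and $n\ge1/(4d\gamma_{\mathbb C}\delta)$. The mean of these is the stated lower bound.

### 3. The upper bound

By Lemma 6, take $D=d$. Let $m=\lceil3d^2/\delta\rceil$, and make $2n$ copies of $\omega$. Use the first $n$ in step 3, declaring failure if fewer than $m$ Choi states appear.

*Estimation.* The random purification channel [22] converts the other $n$ copies into $n$ copies of one random purification $v\in\mathbb C^{d^4}$ of $\omega$. The optimal pure-state estimator [23] returns $\hat v$ with

$$\mathbb E|\langle\hat v|v\rangle|^2=\frac{n+1}{n+d^4}.$$

Choose the phase of $\hat v$ to minimize $\beta=\|\hat v-v\|$. Then $\mathbb E\beta^2\le2d^4/n$.

Let $\omega'$ be the complex conjugate of the marginal of $\hat v$. For every unitary $W$, the triangle inequality gives

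$$\big|\langle W|\omega'|W\rangle^{1/2}-\langle W|\bar\omega|W\rangle^{1/2}\big|\le\beta .$$

Let $\hat U$ minimize $\langle W|\omega'|W\rangle$ over unitaries. Since $\langle U|\bar\omega|U\rangle=0$, we get $\langle\hat U|\bar\omega|\hat U\rangle\le4\beta^2$.

Write $U^\dagger\hat U=H_1+iH_2$ with $H_1,H_2$ Hermitian, and put $\varepsilon=1-|\langle U|\hat U\rangle|^2$. The traceless part of $U^\dagger\hat U$ has squared Hilbert–Schmidt norm $d\varepsilon$. Since $H_1$ and $H_2$ commute,

$$\mathcal E(U^\dagger\hat U)=\mathcal E(H_1)+\mathcal E(H_2)\ge\gamma_{\mathbb R}\,d\,\varepsilon .$$

Equation (3) now gives $\mathbb E\varepsilon\le8d^5/(\gamma_{\mathbb R}n)$.

*Exact retrieval near the estimate.* Let $\sigma_0=I,\sigma_1,\dots,\sigma_{d^2-1}$ be the Weyl unitaries, and expand $U=\sum_au_a\hat U\sigma_a$. Let $E_0=|\hat U\rangle^{\otimes m}$. For $a\ge1$, let $E_a$ be the normalized symmetrization of $|\hat U\sigma_a\rangle\otimes|\hat U\rangle^{\otimes(m-1)}$. These vectors are orthonormal. Their inner products with $|U\rangle^{\otimes m}$ are $u_0^m$ for $a=0$ and $\sqrt m\,u_0^{m-1}u_a$ for $a\ge1$.

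Define

$$M=c\Big(\hat U\otimes\langle E_0|+\frac1{\sqrt m}\sum_{a\ge1}\hat U\sigma_a\otimes\langle E_a|\Big),\qquad c^{-2}=1+\frac{d^2-1}m .$$

Then $MM^\dagger=I$, so $M$ is a valid Kraus operator, and

$$M\big(\psi\otimes|U\rangle^{\otimes m}\big)=c\,u_0^{m-1}\,U\psi .$$

The output is exact however poor the estimate is. The success probability is

$$c^2(1-\varepsilon)^{m-1}\ge1-\frac{d^2}m-m\varepsilon .$$

The total failure probability is thus at most

$$4^{m+d^2}e^{-\alpha n/2}+\frac{d^2}m+\frac{8md^5}{\gamma_{\mathbb R}n}.$$

Each term is at most $\delta/3$ once $n$ exceeds a suitable absolute constant times $d^3/(\gamma_{\mathbb C}\delta)+d^7/(\gamma_{\mathbb R}\delta^2)$. ∎

## Appendix E: The constant for 2-designs (Proof of Theorem 8)

### 1. Reduction to Slater programs

Take $D=d$ and $r=d(d+1)/2$. For any source, the averaged state of an example is supported in the $r$-dimensional space

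$$S_U=(I\otimes U)\,\mathrm{Sym}^2(\mathbb C^d).$$

So Lemma 3 can only emit the Slater state $\eta_U=(I\otimes U)^{\otimes r}\eta_I$ of $S_U$.

The overlap $\langle\eta_U|\eta_{U'}\rangle$ is the determinant of the compression of $I\otimes g$ to the symmetric subspace, where $g=U^\dagger U'$. In an eigenbasis of $g$, with eigenvalues $t_i$, this compression is diagonal. Hence

$$\chi(g)=\prod_{i\le j}\frac{t_i+t_j}2. \tag{13}$$

This is a class function, so Lemma 5 applies and the variant is exact.

For a 2-design, an example is maximally mixed on $S_U$. Let $\lambda$ have the Schur–Weyl law of $n$ examples, which does not depend on $U$. By Appendix A, the variant satisfies

$$\Pr(N>n)\le\delta_m+\Pr(\lambda_r<m). \tag{14}$$

Conversely, examples can be made from $\eta_U^{\otimes m}$, as follows.

1. Draw $\lambda$ from its known law, and abort if $\lambda_1>m$.
2. The vector $\eta_U^{\otimes m}$ lies in the representation of $GL(d^2)$ whose diagram is the $r\times m$ rectangle. Embed this representation by an isometric intertwiner in $Q_\lambda\otimes Q_{\lambda^c}$, where $\lambda^c_i=m-\lambda_{r+1-i}$. The Littlewood–Richardson rule provides this embedding.
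3. Discard the second factor and adjoin a maximally mixed symmetric-group factor.

The embedded vector lies in $Q_\lambda(S_U)\otimes Q_{\lambda^c}(S_U)$, and it is invariant up to a phase under the unitaries of $S_U$. By Schur's lemma, its first marginal is maximally mixed on $Q_\lambda(S_U)$. So the result is exactly the state of $n$ examples conditioned on $\lambda$.

By the optimality in Lemma 5, every exact emulator without labels therefore has Haar-averaged tail

$$\Pr(N>n)\ge\delta_m-\Pr(\lambda_1>m). \tag{15}$$

For fixed $\epsilon>0$, the probability that some $|\lambda_i/n-1/r|$ with $i\le r$ exceeds $\epsilon$ decays exponentially in $n$ [20]. Take $m\sim(1/r-2\epsilon)n$ in Eq. (14) and $m\sim(1/r+2\epsilon)n$ in Eq. (15), and then let $\epsilon\to0$. Since $d/(4r)=1/(2(d+1))$, the theorem follows from

$$\sqrt v\,\delta_m\to\Lambda_d,\qquad v=md/4. \tag{16}$$

### 2. Proof of Eq. (16)

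We use a Fourier argument of the kind that is standard for multiplicities in large tensor powers [24]. Let $\Delta(x)=\prod_{i<j}(x_i-x_j)$, and let $\mathbb R^d_0$ be the hyperplane $\sum_ix_i=0$. Put $\ell=\lambda+(d-1,\dots,1,0)$, and let $x_\lambda$ be the projection of $\ell/\sqrt v$ onto $\mathbb R^d_0$.

By the Weyl character formula, $a_m(\lambda)$ is the coefficient of $t^\ell$ in $\Delta(t)\chi(t)^m$. For $|\lambda|=mr$, Eq. (13) gives

$$a_m(\lambda)=\mathrm{const}\cdot\int e^{-i\ell\cdot\theta}\prod_{i<j}\sin\frac{\theta_i-\theta_j}2\,\cos^m\frac{\theta_i-\theta_j}2\;d\theta .$$

The integral is over $\mathbb R^d_0$ modulo the projection of $2\pi\mathbb Z^d$. On this torus, the product of cosines has modulus 1 only at the origin. So inserting a smooth radial cutoff, equal to 1 near the origin and supported in a small ball, changes the integral by $O(e^{-cm})$ uniformly in $\lambda$.

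Substitute $\theta=y/\sqrt v$, and use $\sum_{i<j}(y_i-y_j)^2=d|y|^2$. After scalar normalization, the cut-off product converges to $\Delta(y)e^{-|y|^2/2}$, locally uniformly with all derivatives. Each derivative is bounded, uniformly in $m$, by a polynomial times $e^{-c|y|^2}$. The convergence therefore holds in Schwartz space.

Since $\Delta$ is a homogeneous harmonic polynomial, the limit is an eigenfunction of the Fourier transform. The transforms are antisymmetric, so they vanish on the hyperplanes $x_i=x_j$. Division by a linear form is continuous on the Schwartz functions that vanish on its kernel, so we may divide by $\Delta$. Since $d_\lambda\propto\Delta(x_\lambda)$, we obtain

$$w(\lambda):=\frac{a_m(\lambda)}{d_\lambda}=c_mB_m(x_\lambda)+O(e^{-cm}),\qquad B_m\to e^{-|x|^2/2}\ \text{in Schwartz space}, \tag{17}$$

where $c_m$ does not depend on $\lambda$.

For the $i$ such that $\mu+e_i$ is a highest weight, let $\pi_i=d_{\mu+e_i}/(d\,d_\mu)$. These numbers sum to 1. Put $\bar w(\mu)=\sum_i\pi_iw(\mu+e_i)$. Using $\sum_{\mu=\lambda-\square}d_\mu=d\,d_\lambda$ and $\chi(I)=1$, we find

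$$1=\sum_\mu d_\mu^2\,\bar w(\mu),\qquad \delta_m=\sum_\mu d_\mu^2\Big(\bar w(\mu)-\min_iw(\mu+e_i)\Big). \tag{18}$$

Only weights with $|\mu|=mr-1$ and $\mu_d\ge-1$ contribute. Their number and their dimensions are polynomial in $m$, so the exponential error in Eq. (17) is negligible.

Up to a common prefactor, both sums in Eq. (18) are then Riemann sums of mesh $v^{-1/2}$ over the chamber $x_1\ge\dots\ge x_d$ in $\mathbb R^d_0$. When $x_\mu$ tends to an interior point $x$, we have $\pi_i\to1/d$ and

$$\sqrt v\,\big[B_m(x_{\mu+e_i})-B_m(x_\mu)\big]\to-x_i\,e^{-|x|^2/2}.$$

The first summand tends to $\Delta(x)^2e^{-|x|^2/2}$. Because $\sum_ix_i=0$, the second summand times $\sqrt v$ tends to $x_1\Delta(x)^2e^{-|x|^2/2}$. The mean value theorem and the uniform Schwartz bounds dominate both by a rapidly decreasing function, including near the walls of the chamber.

Taking the ratio of the two sums gives

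$$\sqrt v\,\delta_m\to\frac{\int x_1\,\Delta(x)^2e^{-|x|^2/2}\,dx}{\int\Delta(x)^2e^{-|x|^2/2}\,dx}.$$

The weight $\Delta(x)^2e^{-|x|^2/2}$ on the chamber is proportional to the joint density of the ordered eigenvalues of $G$. The limit is therefore $\Lambda_d$. ∎
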